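# INDEPENDENT ERRORS, SKOROKHOD'S PROBLEM AND MAXWELL'S THEOREM

Claude

*Autonomous unpublished manuscript*

Suppose that a $d$-dimensional Brownian motion is stopped at a finite time, and that its position is then distributed as a linear combination of $n\ge2$ independent real random variables with pairwise nonparallel coefficient vectors. Independent coordinates are the basic example. We show, without any moment assumption, that the position is Gaussian when $d\ge4$. When $d=3$, it is Gaussian provided that its tail is $o((\log r)^{-n})$. For every choice of the coefficient vectors, an explicit example shows that $o$ cannot be replaced by $O$.

*Key words and phrases.* Balayage, Brownian motion, characterization of the normal distribution, linear model, Newtonian potential, Skorokhod embedding.

---

Let $Z$ be the error in a $d$-variate shift model, $d\ge3$. Much of the theory of shrinkage estimation assumes that $Z$ is spherically symmetric. Evans and Stark (1996) proposed the far weaker assumption that

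$$\mathbf E[\|Z+\theta\|^{2-d}]\le\|\theta\|^{2-d}\tag{1}$$

for all $\theta\in\mathbf R^d$. By Rost (1971), this holds if and only if $Z$ is distributed as $B_T$, where $B$ is a standard Brownian motion started at $0$ and $T$ is a finite, possibly randomized, stopping time. The class thus contains the exit distribution of every bounded domain around $0$, however asymmetric. [Fathi, Goldstein, Reinert and Saumard (2022) point out a gap in Evans and Stark's proof that shrinkage dominates for this class. We do not use that result.]

A familiar limitation of spherical symmetry is Maxwell's (1860) theorem: a spherically symmetric vector with independent coordinates is Gaussian. Does (1) escape this limitation? More generally, one may ask which errors of the form

$$Z=\varepsilon_1a_1+\cdots+\varepsilon_na_n\tag{2}$$

satisfy (1), where the $a_j$ are fixed vectors and the $\varepsilon_j$ are independent real random variables. The error of least squares in a regression with independent disturbances has this form. The theorem below shows that for $d\ge4$ the inequality (1), even if it is assumed only near infinity, already forces $Z$ to be Gaussian. For $d=3$ there are exceptions, and the number of summands determines exactly how heavy their tails must be.

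The closest earlier work that we know is that of de Meyer, Roynette, Vallois and Yor (2002). They showed that if a stopped planar Brownian motion is uniformly integrable, and its final coordinates are independent and have all exponential moments, then those coordinates are Gaussian. They also showed that having only some exponential moments is not enough. In our setting the main work is to deduce the existence of moments from independence. After that we reduce to Marcinkiewicz's theorem, as is customary for characterizations of Darmois–Skitovich type [see Kagan, Linnik and Rao (1973), who also treat the linear structure (2)].

**THEOREM.** *Let $n\ge2$, and let $a_1,\dots,a_n$ be nonzero vectors in $\mathbf R^d$, no two of them parallel. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent real random variables, and define $Z$ by* (2).

(i) *Suppose that $d\ge4$ and that* (1) *holds whenever $\|\theta\|$ is sufficiently large. Then each $\varepsilon_j$ is normal (possibly degenerate), and $Z$ has the distribution $N(0,tI)$ for some $t\ge0$.*

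(ii) *Suppose that $d=3$, that* (1) *holds whenever $\|\theta\|$ is sufficiently large, and that*

$$\mathbf P\{\|Z\|>r\}=o((\log r)^{-n}),\qquad r\to\infty.\tag{3}$$

*Then the conclusion of* (i) *holds.*

(iii) *Suppose that $d=3$ and that the $\varepsilon_j$ are symmetric, with*

$$\mathbf P\{|\varepsilon_j|>r\}=\Big(1+\frac{\log r}{K}\Big)^{-n},\qquad r\ge1.$$

*If $K$ is sufficiently large, depending only on $a_1,\dots,a_n$, then* (1) *holds for all $\theta$. This $Z$ is not Gaussian, and $\mathbf P\{\|Z\|>r\}=O((\log r)^{-n})$.*

**PROOF.** Throughout, $W_j=Z-\varepsilon_ja_j$, which is independent of $\varepsilon_j$, and $\rho_j(z)$ is the distance from $z$ to the line $\mathbf Ra_j$.

(i) We allow any $d\ge3$ until the last paragraph of this part, since the same argument is needed for (ii). In both parts we rescale the $\varepsilon_j$ so that $\|a_j\|=1$, and $C$ denotes constants that do not depend on $r$ or $k$.

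We first produce a stopping time. Suppose that (1) holds for $\|\theta\|\ge R$. Run an independent Brownian motion from $Z$ until it is in $\{\|z\|\ge R\}$, and call its position $Z'$. By superharmonicity,

$$\mathbf E[\|Z'-x\|^{2-d}]\le\mathbf E[\|Z-x\|^{2-d}]\le\|x\|^{2-d},\qquad\|x\|\ge R.$$

If $\|x\|<R\le\|z\|$, then $\|z-x\|^{2-d}=\int\|z-y\|^{2-d}\,\omega_x(dy)$, where $\omega_x$ is harmonic measure on the sphere $\{\|y\|=R\}$. Hence $\mathbf E[\|Z'-x\|^{2-d}]\le R^{2-d}$ for $\|x\|<R$. Thus $Z'$ satisfies (1) for all $\theta$, and by Rost's theorem it is distributed as some $B_T$. The distributions of $B_T$ and $Z$ agree on $\{\|z\|>R\}$. They also give the same integral to every harmonic polynomial that is integrable for them.

Put $S_r=\inf\{t:\|B_t\|=r\}$ and

$$q(r)=\mathbf P\{S_r\le T\},\qquad G(r)=\mathbf P\{\|Z\|>r\},\qquad F(r)=\sum_j\mathbf P\{|\varepsilon_j|>r\}.$$

After time $S_r$, the motion stays outside the closed ball of radius $r/2$ forever with conditional probability $1-2^{2-d}\ge\frac12$. Therefore

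$$q(r)\le2G(r/2)\le2F(r/2n),\qquad r>2R.\tag{4}$$

Independence forces $Z$ to lie near the lines $\mathbf Ra_j$ rather often, whereas $B$ is unlikely to come near them. To exploit this, choose $A>0$ with $\mathbf P\{\|W_j\|\le A\}\ge\frac12$ for all $j$. For $r>\max(4A,2R)$, let

$$\Gamma=\{sa_j+w:\ r\le|s|\le2r,\ \|w\|\le A\},\qquad u(y)=\int_{r\le|s|\le2r}\|y-sa_j\|^{2-d}\,ds.$$

The set $\Gamma$ lies in $\{\|z\|\ge3r/4\}$, and

$$\tfrac12\mathbf P\{r<|\varepsilon_j|\le2r\}\le\mathbf P\{Z\in\Gamma\}=\mathbf P\{B_T\in\Gamma,\ S_{r/2}\le T\}.$$

The function $u$ is positive and superharmonic. It is at least $\int_0^{r/2}(A+s)^{2-d}\,ds$ on $\Gamma$, and at most $2r(r/2)^{2-d}$ on the sphere of radius $r/2$. Optional stopping between $S_{r/2}$ and $T$ bounds the last probability, for large $r$, by $C\eta(r)q(r/2)$, where

$$\eta(r)=r^{3-d}\quad(d\ge4),\qquad\eta(r)=1/\log r\quad(d=3).$$

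Write $f_k=F(2^k)$ and fix an integer $\ell$ with $2^\ell\ge4n$. Summing over $j$ and using (4), we get

$$f_k-f_{k+1}\le C\eta(2^k)f_{k-\ell}\qquad\text{for all large }k.\tag{5}$$

We claim that either $F$ decays faster than every power of $r$, or

$$f_k>0\quad\text{and}\quad f_{k+1}\ge(1-C\eta(2^k))f_k\qquad\text{for all large }k.\tag{6}$$

Indeed, if the first alternative fails, then $\lambda^{-k}f_k$ is unbounded for some $\lambda\in(0,1)$. In particular, every $f_k$ is positive. Call $k$ a record if $\lambda^{-k}f_k\ge\lambda^{-i}f_i$ for $0\le i\le k$. There are infinitely many records. At a sufficiently large record $k$ we have $f_{k-\ell}\le\lambda^{-\ell}f_k$, so (5) gives

$$f_{k+1}\ge(1-C\lambda^{-\ell}\eta(2^k))f_k\ge\lambda f_k.$$

Then $k+1$ is also a record. By induction all large $k$ are records, and (6) follows.

We next show that the first alternative gives the conclusion of (i). In that case the $\varepsilon_j$ have moments of all orders, and by (4) so does $\sup_{t\le T}\|B_t\|$. Extend the dot product bilinearly to $\mathbf C^d$. If $\zeta\cdot\zeta=0$, then $z\mapsto(\zeta\cdot z)^m$ is harmonic, and optional stopping gives

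$$\mathbf E[(\zeta\cdot Z)^m]=\mathbf E[(\zeta\cdot B_T)^m]=0,\qquad m\ge1.\tag{7}$$

Let $\kappa_{m,j}$ be the $m$th cumulant of $\varepsilon_j$. For real $\zeta$, the sum $\sum_j\kappa_{m,j}(\zeta\cdot a_j)^m$ is the $m$th cumulant of $\zeta\cdot Z$. It therefore equals a fixed polynomial, without constant term, in the moments of $\zeta\cdot Z$. This is a polynomial identity in $\zeta$, so it persists for complex $\zeta$. By (7),

$$\sum_j\kappa_{m,j}(\zeta\cdot a_j)^m=0\qquad\text{whenever }\zeta\cdot\zeta=0.\tag{8}$$

Because $d\ge3$, for each $k$ there is a unit vector $b_k\perp a_k$ such that the plane spanned by $a_k$ and $b_k$ contains no other $a_j$. Put $\zeta_k=a_k+ib_k$. Then $\zeta_k\cdot\zeta_k=0$, $\zeta_k\cdot a_k=1$ and $|\zeta_k\cdot a_j|<1$ for $j\ne k$. The matrix $((\zeta_k\cdot a_j)^m)_{k,j}$ thus tends to the identity as $m\to\infty$. By (8), $\kappa_{m,j}=0$ for all $j$ and all large $m$.

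The series $\sum_m\mathbf E[\varepsilon_j^m]s^m/m!$ is consequently the Taylor series of the exponential of a polynomial. It converges everywhere, and so represents the characteristic function of $\varepsilon_j$ on the imaginary axis. Marcinkiewicz (1939) proved that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most $2$. Hence each $\varepsilon_j$ is normal. Taking $m=1,2$ and $\zeta=e+ie'$ in (7), with $e,e'$ any orthonormal pair, shows that $Z$ has mean $0$ and that its covariance is a multiple of $I$.

Finally, let $d\ge4$. Then $\sum_k\eta(2^k)<\infty$, so (6) would give $\inf_kf_k>0$. This is impossible because $F(r)\to0$, and (i) is proved.

(ii) We need only show that (3) and (6) are incompatible, so suppose that both hold. By (6), $F>0$ and $F(r/2)\le CF(r)$ for all $r>0$. The choice of $A$ gives $F(r+A)\le2nG(r)$. Together with (4), this yields

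$$G(r)>0\quad\text{and}\quad F(r/n)+q(r/2)\le CG(r)\qquad\text{for all large }r.\tag{9}$$

Since $n\ge2$, it follows from (3) and (9) that $q(r)\log r\to0$ and that $\log^+\|Z\|$ and $\log^+\|W_j\|$ are integrable.

Fix a large $r$ and put

$$h(z)=\sum_j\log\frac{\rho_j(z)}r,\qquad\text{so that}\qquad h(z)\le n\log\frac{\|z\|}r.$$

On the sphere of radius $r$ we have $h\le0$, and the average of $h$ over this sphere is finite and does not depend on $r$. Given the past at $S_{r/2}$, the distribution of $B_{S_r}$ is at most a constant multiple of the uniform distribution, by the formula for the Poisson kernel. Hence

$$\mathbf E[h(B_{S_r});\,S_r\le T]\ge\mathbf E[h(B_{S_r});\,S_{r/2}\le T]\ge-Cq(r/2).$$

Each $\rho_j(B_t)$ is the modulus of a planar Brownian motion, so $h(B_t)$ is a local martingale after time $S_r$. For $r'>r$, it is bounded above until $S_{r'}$, and is therefore a submartingale on that interval. Thus

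$$-Cq(r/2)\le\mathbf E[h(B_T);\,S_r\le T<S_{r'}]+nq(r')\log(r'/r).$$

Let $r'\to\infty$, noting that $h(B_T)^+$ is integrable. Then discard the event $\{\|B_T\|\le r\}$, on which $h(B_T)\le0$. With (9), this gives

$$\mathbf E[h(Z);\,\|Z\|>r]\ge-CG(r).\tag{10}$$

Independence gives a bound in the other direction. If $\|Z\|>r$, then $|\varepsilon_j|>r/n$ for some $j$. Use $\rho_j(Z)\le\|W_j\|$ for this index and $\rho_i(Z)\le\|Z\|$ for the others. On $\{\|Z\|>r\}$ we obtain

$$h(Z)\le(n-1)\log\frac{\|Z\|}r-\log r+\sum_j\mathbf 1\{|\varepsilon_j|>r/n\}\log^+\|W_j\|.$$

The expectation of the last sum is at most $CF(r/n)$. Put

$$H(r)=\mathbf E\Big[\log^+\frac{\|Z\|}r\Big]=\int_r^\infty G(s)\frac{ds}s.$$

By (9) and (10), there is a constant $C_0$ such that

$$(\log r-C_0)G(r)\le(n-1)H(r)\qquad\text{for all large }r.$$

Since $H'(r)=-G(r)/r$ almost everywhere, the function $(\log r-C_0)^{n-1}H(r)$ is positive and nondecreasing for large $r$. But (3) gives $H(r)=o((\log r)^{1-n})$. This contradiction proves (ii).

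(iii) The tail bound follows from $\|Z\|\le\sum_j\|a_j\||\varepsilon_j|$. The vector $Z$ is not Gaussian, because its independent summands are not integrable. It remains to prove (1).

The validity of (1) for all $\theta$ is unaffected by rescaling $Z$, so we may assume that $\alpha_j=\|a_j\|\ge1$ for all $j$. Take $K\ge1$. In this part, the positive constants $c$ and $C$ depend only on $a_1,\dots,a_n$, and in particular not on $K$ or $\theta$. For $s>0$ put

$$v(s)=\Big(1+\frac{\log^+s}K\Big)^{-1},\qquad\delta(s)=\frac{v(s)^{n+1}}K.$$

These functions are nonincreasing and at most $1$, and

$$\frac{v(s)}{v(r)}\le1+\frac{v(s)}K\log\frac rs\le1+\log\frac rs,\qquad0<s\le r.\tag{11}$$

Write $Z=\sum_j\xi_je_j$, where $e_j=a_j/\alpha_j$ and $\xi_j=\alpha_j\varepsilon_j$. The density of $\xi_j$ is

$$g_j(s)=\frac n{2|s|}\,\delta(|s|/\alpha_j)\,\mathbf 1\{|s|>\alpha_j\}.$$

Fix $x\ne0$, and abbreviate $r=\|x\|$, $v=v(r)$ and $\delta=\delta(r)$. We must show that

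$$U:=\mathbf E\Big[\frac r{\|x-Z\|}\Big]\le1.$$

Let $D$ be the event that $|\xi_j|\le r/2n$ for all $j$. Then $\mathbf P(D)\le(1-v^n)^n$. On $D$ we have $\|Z\|\le r/2$, and so $r/\|x-Z\|\le1+2\|Z\|/r$. By (11),

$$\mathbf E[|\xi_j|;\,|\xi_j|\le r]\le n\delta\int_0^r\Big(1+\log\frac{\alpha_jr}s\Big)^{n+1}ds\le Cr\delta.$$

Therefore

$$U\le(1-v^n)^n+C\delta+\sum_jJ_j,\qquad J_j=\mathbf E\Big[\frac r{\|x-Z\|};\,|\xi_j|>\frac r{2n}\Big].\tag{12}$$

To estimate $J_j$, we condition on $W_j$. The two inequalities in (11) give $v(r/2n\alpha_j)\le v\,(1+Cv/K)$. Hence $g_j(s)\le(1+Cv/K)\,n\delta/(2|s|)$ for $|s|>r/2n$, and

$$J_j\le n\delta\Big(1+\frac{Cv}K\Big)\mathbf E[I_j],\qquad I_j=\frac12\int_{|s|>r/2n}\frac r{|s|}\,\frac{ds}{\|x-W_j-se_j\|}.\tag{13}$$

We can write $\|x-W_j-se_j\|^2=(s-s_0)^2+\rho^2$, where $s_0=e_j\cdot(x-W_j)$ and $\rho=\rho_j(x-W_j)=\rho_j(x-Z)$. Put

$$L_j=\log^+\frac r{\rho_j(x-Z)},\qquad M_j=1\wedge\frac{\|W_j\|}r.$$

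By the Cauchy–Schwarz inequality, the range $|s-s_0|\ge r$ contributes at most $\sqrt{2n}$ to $I_j$. For the remaining range, note that $r-|s|\le\|W_j\|+\|x-W_j-se_j\|$. When $|s|>r/2n$, this gives

$$\frac r{|s|}\le1+2nM_j+\frac{2n}r\|x-W_j-se_j\|.$$

Since $\frac12\int_{-r}^r(s^2+\rho^2)^{-1/2}\,ds\le1+L_j$, we conclude that

$$I_j\le L_j+2nM_jL_j+C.\tag{14}$$

Let $i\ne j$, and condition on all the variables except $\xi_i$. Because $e_i$ is not parallel to $e_j$, we have $\rho_j(x-Z)\ge c|\xi_i-s_1|$, where $s_1$ is determined by the conditioning. Also

$$g_i(s)\le\frac n2,\qquad\Big(1\wedge\frac{|s|}r\Big)g_i(s)\le\frac n{2r},\qquad\int_{\mathbf R}\log^+\frac t{|s|}\,ds=2t.$$

As $M_j\le\sum_{i\ne j}(1\wedge|\xi_i|/r)$, it follows that

$$\mathbf E\Big[\log^+\frac1{\rho_j(x-Z)}\Big]\le C,\qquad\mathbf E[M_jL_j]\le C.\tag{15}$$

In particular, $\mathbf E[L_j]\le\log^+r+C$, so $U<\infty$.

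The exponent $n$ arises because the term $\log^+r$ need be counted only once in the sum over $j$. The lines $\mathbf Ra_j$ meet only at $0$, so for every $y$ we have $\rho_j(y)\ge c\|y\|$ for all but at most one $j$. Thus

$$\sum_jL_j\le\log^+r+\sum_j\log^+\frac1{\rho_j(x-Z)}+\frac{Cr}{\|x-Z\|},$$

and (14) and (15) give $\sum_j\mathbf E[I_j]\le\log^+r+C(1+U)$. Substitute this in (13) and (12), and use the identity $(v/K)\log^+r=1-v$. The result is

$$U\le(1-v^n)^n+nv^n(1-v)+\frac CKv^{n+1}(1+U).\tag{16}$$

The inequality $\mathbf P\{N>0\}\ge(\mathbf EN)^2/\mathbf E[N^2]$, applied to a binomial variable $N$ with parameters $n$ and $v^n$, gives

$$\begin{aligned}1-(1-v^n)^n-nv^n(1-v)&\ge\frac{nv^n}{1+(n-1)v^n}-nv^n(1-v)\\&=\frac{nv^{n+1}\,[1-(n-1)v^{n-1}(1-v)]}{1+(n-1)v^n}\ \ge\ \frac{v^{n+1}}2.\end{aligned}$$

In the last step we used $(n-1)v^{n-1}(1-v)\le(1-1/n)^n<\frac12$. If $K\ge4C$, with $C$ the constant in (16), then

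$$U\le1-\tfrac12v^{n+1}+\tfrac14v^{n+1}(1+U).$$

This says that $(U-1)(1-\frac14v^{n+1})\le0$, so $U\le1$. □

**REMARK 1.** Take $n=d$ and let the $a_j$ be the coordinate vectors. For $d\ge4$, the only product distributions that can be embedded in Brownian motion are the distributions $N(0,tI)$. For $d=3$, the same is true among those with $\mathbf E[(\log^+\|Z\|)^3]<\infty$, and no smaller power of the logarithm suffices.

Consider also a linear model with a full-rank design, $d\ge3$ parameters and independent disturbances of finite variance. Any nonsingular linear image of the least squares error has the form (2), once zero rows of the design are discarded and proportional rows are grouped. Cramér (1936) showed that the independent summands of a normal variable are normal. Hence, if (1) holds in any linear parametrization, the disturbance attached to every nonzero row is normal.

**REMARK 2.** The proof extends to independent groups of coordinates. Let $\mathbf R^d$ be the orthogonal sum of $n\ge3$ nonzero subspaces $V_j$ of dimensions $d_j$. Suppose that the components $Y_j$ of $Z$ in these subspaces are independent, and that (1) holds for large $\|\theta\|$. *If $d_j\le d-3$ for all $j$, or if $\mathbf E[\|Z\|^p]<\infty$ for some $p>0$, then $Z$ has the distribution $N(0,tI)$ for some $t\ge0$.*

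To see this, replace $|\varepsilon_j|$ by $\|Y_j\|$ in part (i). In the definitions of $\Gamma$ and $u$, replace the two segments by the annulus $\{y\in V_j:r\le\|y\|\le2r\}$. Now $u\le Cr^{d_j+2-d}$ on the sphere of radius $r/2$, and $u\ge c\int_0^{r/2}(A+s)^{2-d}s^{d_j-1}\,ds$ on $\Gamma$. Since $d_j\le d-2$, inequality (5) holds with $\eta(r)=1/\log r$, and it holds with $\eta(r)=1/r$ if every $d_j\le d-3$. Either hypothesis excludes (6), so (7) holds.

Choose unit vectors $e_1,e_2,e_3$ in three different subspaces, and let $k_j$ be the $m$th cumulant of $e_j\cdot Z$. Taking $\zeta=e_1\cos s+e_2\sin s+ie_3$ gives

$$k_1\cos^ms+k_2\sin^ms+k_3i^m=0,\qquad s\in\mathbf R.$$

Thus $k_1=k_2=k_3$ if $m=2$, and all three vanish otherwise. This proves the assertion.

Two groups are not enough. Stop $B$ when its first $k<d$ coordinates leave the unit ball of $\mathbf R^k$. By orthogonal invariance, they are then uniform on the sphere and independent of $T$, and hence independent of the remaining coordinates. With $k=1$ and $d=2$, this example also shows that a stopped planar Brownian motion can have independent non-Gaussian coordinates with moments of all orders.

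**REMARK 3.** The number of summands in (2) must be finite. *For every $d\ge3$, there is an infinite series of the form* (2) *that has mean $0$ and finite variance, satisfies* (1) *for all $\theta$, and is neither Gaussian nor spherically symmetric.*

Let $W$ be standard normal in $\mathbf R^d$, and put $\psi(x)=\mathbf E[\|x-W\|^{2-d}]$. Then $\psi(x)\le\|x\|^{2-d}$. Since $\psi$ is a multiple of the integral of the heat kernel over times $t\ge1$, its third derivatives are $O((1+\|x\|)^{-d-1})$. Let $\nu_0$ be the spherically symmetric distribution with $\nu_0\{\|z\|>r\}=(1+r)^{-3}$. Newton's formula for the potential of a sphere gives

$$\|x\|^{2-d}-\int\|x-z\|^{2-d}\,\nu_0(dz)=\int(\|x\|^{2-d}-\|z\|^{2-d})^+\,\nu_0(dz)\ge c(1+\|x\|)^{-d-1}.$$

Convolving with the normal density, we get $\psi-\psi*\nu_0\ge c'(1+\|x\|)^{-d-1}$.

Given $\beta>0$, partition $\mathbf R^d$ into countably many cubes $Q$ with $(\operatorname{diam}Q)^3\le\beta\inf_{z\in Q}(1+\|z\|)^{-d-1}$. By Carathéodory's convexity theorem, the restriction of $\nu_0$ to $Q$ has the same moments of orders $0$, $1$ and $2$ as some finitely supported positive measure on $\overline Q$. Let $\nu$ be the sum of these measures. Taylor's theorem and the inequality $1+\|x\|\le(1+\|x-z\|)(1+\|z\|)$ give

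$$|\psi*\nu(x)-\psi*\nu_0(x)|\le C\beta(1+\|x\|)^{-d-1}.$$

For small $\beta$ we therefore have $\psi*\nu\le\psi$, and by iteration $\psi*\nu^{*k}\le\psi$ for all $k$.

Now put $Z=W+\sum_zN_zz$, where $z$ runs over the atoms of $\nu$ and the $N_z$ are Poisson variables with means $\nu\{z\}$, independent of each other and of $W$. Then

$$\mathbf E[\|x-Z\|^{2-d}]=\sum_{k\ge0}\frac{e^{-1}}{k!}\,\psi*\nu^{*k}(x)\le\|x\|^{2-d}.$$

Expanding $W$ in coordinates and grouping parallel terms exhibits $Z$ as a series of the required form. It has mean $0$ and finite variance because $\nu$ does. Its Lévy measure is nonzero and purely atomic, so it is neither Gaussian nor spherically symmetric.
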